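\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\supp}{supp}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\tp}{\mathrm{top}}
\newcommand{\tv}{d_{\mathrm{TV}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
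\numberwithin{equation}{section}

\begin{document}

\title[Persistence of critical points]{Persistence of critical points of random polynomials and finite free random walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Take the polynomial whose roots are the first $n$ terms of an iid real sequence, and differentiate it until $\ell$ roots remain. For $\ell=1$ the remaining root is the sample mean, and theorems of Sparre Andersen and Rogozin give the probability that it stays positive as $n$ grows. We solve this problem for every fixed $\ell$ when the normalized sums of the roots converge to a strictly stable law with positivity parameter $\rho\in(0,1)$. All $\ell$ roots stay positive up to time $N$ with probability $N^{-\ell(1-\rho)}L(N)$, where $L$ is slowly varying, and the conditioned polynomial has a universal scaling limit. For $\rho=1/2$ the same holds for any prescribed number of positive roots. The exponent is that of $\ell$ independent random walks, whatever the index of stability. Yet it is not distribution-free: for each $\ell\geq2$ it fails for a symmetric law with a density. We also prove that, for strictly stable roots, the expected proportion of positive roots of every non-constant derivative is exactly $\rho$.
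\end{abstract}

\maketitle

\section{Introduction}

The aim of this paper is to carry the fluctuation theory of random walks over to the roots of high derivatives of random polynomials. Let $X_1,X_2,\dots$ be independent real random variables with law $\mu$, and let
\begin{equation}\label{eq:p}
p_n(x)=\prod_{i=1}^n(x-X_i),\qquad \partial_{\ell|n}p_n=\frac{\ell!}{n!}\,p_n^{(n-\ell)}.
\end{equation}
The polynomial $\partial_{\ell|n}p_n$ is monic and has $\ell$ real roots. For $\ell=1$ its root is $S_n/n$, where $S_n=X_1+\dots+X_n$. Every theorem on sums therefore suggests a question about derivatives.

The counterpart of the central limit theorem is due to Hoskins and Steinerberger \cite{HS}, who obtained a Hermite polynomial with a Gaussian shift. Arizmendi, Campbell and Fujie \cite{ACF} found the counterpart of convergence to infinitely divisible laws. Their limits are random Appell polynomials built from a Poisson process, and they remark that no explicit description is known to them in the stable case. Appell polynomials of growing degree lead to free infinitely divisible laws \cite{CJ}, and derivatives of order proportional to $n$ are studied for complex iid roots in \cite{Ja,OR}.

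These results concern one value of $n$ at a time. We follow the roots along the whole sequence, and ask how likely it is that none of them changes sign. For $\ell=1$ the answer is classical.

\begin{proposition}[Sparre Andersen \cite{SA}, Rogozin \cite{Ro}]\label{prop:SA}
If $\mu$ is symmetric and has no atoms, then $\P(S_1>0,\dots,S_N>0)=\binom{2N}{N}4^{-N}$. If $\P(S_n>0)\to\rho\in(0,1)$, then this probability is $N^{-(1-\rho)}L(N)$ with $L$ slowly varying.
\end{proposition}

For $\ell\geq2$ the roots interlace from one step to the next and are strongly dependent. The question is an exit problem for the walk $\sum_{i\leq n}(X_i,X_i^2,\dots,X_i^\ell)$, whose coordinates have different scales, from a domain bounded by a hypersurface of degree $\ell$. Our results are as follows.
\begin{enumerate}
\item If $\mu$ is attracted to a strictly stable law with positivity parameter $\rho\in(0,1)$, then all $\ell$ roots stay positive with exponent $\ell(1-\rho)$, and the conditioned polynomial converges. If $\rho=1/2$, every sign pattern has exponent $\ell/2$. See Theorem \ref{thm:main}. In the symmetric case the exponent is half the degree for a much larger class of processes, generated by arbitrary polynomials in several variables. See Theorem \ref{thm:several}.
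\item Neither hypothesis of Proposition \ref{prop:SA} is enough when $\ell\geq2$. There is a symmetric law with a density for which the probability decays more slowly than $N^{-\ell/2}$ by a power of $N$. See Theorem \ref{thm:counter}.
\item For strictly stable roots, differentiation conserves the expected proportion of positive roots exactly. See Theorem \ref{thm:mellin}.
\end{enumerate}

Exact persistence exponents are known for few processes; see the survey \cite{AS}. When the limit is Gaussian, the roots behave like a Brownian motion plus multiples of $\sqrt t$. The value $\ell/2$ is then the one suggested by the work of Breiman \cite{Br} and of Greenwood and Perkins \cite{GP} on deterministic square-root boundaries. For heavy tails there is no such reduction to one dimension. The closest work concerns exit times from cones: see \cite{DW} for finite variance, \cite{BB} for isotropic stable processes, and \cite{CDPW} for walks in circular cones attracted to these processes. In the stable case the exponent there comes from a Martin kernel and is in general not explicit. Persistence for polynomials with iid coefficients \cite{DPSZ,GM} is a different problem.

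Our proof has two main steps. First, the value of the limiting polynomial at $0$ is a one-dimensional stable process run with a random clock, so a power of the product of the roots is harmonic. The time change of stable integrals used here is due to Rosi\'nski and Woyczy\'nski \cite{RW} and Kallenberg \cite{K92}. Second, a polynomial with a root near infinity is, up to a scalar, close to a polynomial of lower degree. An induction on $\ell$ then shows that unusually large jumps do not dominate the survival event. No rate of convergence to the stable law is needed. Combining a Lyapunov inequality with a Doeblin condition, as we do, is a familiar strategy for killed Markov processes; see for instance \cite{CV}.

\subsection{Notation and finite free random walks}

We write $\Rightarrow$ for convergence in distribution, and $f\asymp g$ if $f/g$ is eventually bounded above and below by positive constants. The distance $\tv$ is total variation, with values in $[0,1]$. The falling factorial is $(n)_k$, the $k$-th elementary symmetric polynomial is $e_k$, and $e_k(n)=e_k(X_1,\dots,X_n)$.

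Let $\mathrm P_\ell(\R^d)$ be the space of real polynomials in $d$ variables of degree at most $\ell$. For $A$ in this space, $\|A\|$ is the sum of the absolute values of the coefficients, and $A^\tp$ is the homogeneous part of degree $\ell$. Put $D_v=v\cdot\nabla$ and $\cD_aA(x)=a^\ell A(x/a)$. Both $\cD_a$ and $1-D_v$ preserve $A^\tp$, and
\[
\cD_a(1-D_v)=(1-D_{av})\cD_a .
\]

For $d=1$ write $D=\dd/\dd x$ and $\He_\ell=e^{-D^2/2}x^\ell$. A monic polynomial of degree $\ell$ has a unique representation
\begin{equation}\label{eq:cum}
A=\exp\Big(-\sum_{k=1}^\ell \frac{c_k(A)}{k}D^k\Big)x^\ell,\qquad \mathbf c(A):=(c_1(A),\dots,c_\ell(A)).
\end{equation}
The numbers $\ell^{k-1}c_k(A)$ are the finite free cumulants, and they add under the finite free convolution $\boxplus_\ell$ \cite{AP,MSS}. Thus
\begin{equation}\label{eq:walk}
A_n=\prod_{i=1}^n(1-X_iD)\,x^\ell=\sum_{k=0}^\ell(-1)^k(\ell)_k\,e_k(n)\,x^{\ell-k}
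\end{equation}
is a random walk for $\boxplus_\ell$. It is closely related to
\begin{equation}\label{eq:coef}
\partial_{\ell|n}p_n=\sum_{k=0}^\ell(-1)^k\frac{(\ell)_k}{(n)_k}\,e_k(n)\,x^{\ell-k}.
\end{equation}
Let $\Omega_j$ be the set of monic polynomials of degree $\ell$ with $j$ positive and $\ell-j$ negative roots, counted with multiplicity.

\begin{lemma}\label{lem:signs}
\begin{enumerate}
\item If $A$ is real-rooted and $u\in\R$, then $A-uA'$ is real-rooted. Its roots interlace those of $A$, and have moved weakly to the right if $u>0$ and to the left if $u<0$. In particular, if $A\in\Omega_j$, then $A-uA'\in\Omega_j$ if and only if $(A-uA')(0)/A(0)>0$.
\item For $n\geq\ell$, we have $\partial_{\ell|n}p_n\in\Omega_j$ if and only if $A_n\in\Omega_j$. For $j=\ell$ this means that $e_1(n),\dots,e_\ell(n)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), solve $A'/A=1/u$, using that $A'/A$ decreases between its poles. Interlacing shows that the number of positive roots changes by at most one, and the sign at $0$ detects the change. For (2), the polynomials \eqref{eq:walk} and \eqref{eq:coef} are real-rooted and their coefficients have the same signs. Descartes' rule of signs is exact for real-rooted polynomials.
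\end{proof}

\section{Main results}

\subsection{Persistence under repeated differentiation}

For $0\leq j\leq\ell$ define
\[
\tau_{\ell,j}=\inf\{n\geq\ell:\ \partial_{\ell|n}p_n\notin\Omega_j\}.
\]

\begin{definition}\label{def:attr}
We say that $\mu$ is \emph{of type $(\alpha,\rho)$} if there are $a_n>0$ such that $S_n/a_n\Rightarrow Y$, where $Y$ is non-degenerate and strictly $\alpha$-stable, $0<\alpha\leq2$, and $\rho=\P(Y>0)\in(0,1)$.
\end{definition}

The case $\rho=1/2$ is the case of symmetric $Y$. The law $\mu$ itself need not be symmetric, and it may have atoms.

\begin{theorem}\label{thm:main}
Let $\mu$ be of type $(\alpha,\rho)$ and fix $\ell\geq1$. Suppose that $j=\ell$, or that $\rho=1/2$ and $0\leq j\leq\ell$. Then there is a slowly varying function $L$ such that
\begin{equation}\label{eq:main}
\P(\tau_{\ell,j}>N)=N^{-\ell(1-\rho)}L(N).
\end{equation}
Moreover, conditionally on $\tau_{\ell,j}>N$, the polynomial $\cD_{N/a_N}\partial_{\ell|N}p_N$ converges in distribution to a random element of $\Omega_j$. The law of the limit depends only on $\ell$, $j$ and the law of $Y$.
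\end{theorem}

By reflection, the exponent for $j=0$ is $\ell\rho$. We do not determine the exponent when $0<j<\ell$ and $\rho\neq1/2$. In the setting of \cite{HS} we can say more.

\begin{corollary}\label{cor:gauss}
Let $\mu$ have mean $0$, variance $1$ and a finite moment of order $2+\delta$ for some $\delta>0$. For $0\leq j\leq\ell$ there is a constant $C=C(\mu,\ell,j)\in(0,\infty)$ such that
\[
\P(\tau_{\ell,j}>N)\sim CN^{-\ell/2}.
\]
Conditionally on $\tau_{\ell,j}>N$, we have $\cD_{\sqrt N}\partial_{\ell|N}p_N\Rightarrow\He_\ell(\,\cdot-Z_j)$. Here $Z_j$ has density proportional to $|\He_\ell(y)|e^{-y^2/2}$ on the interval $I_j=\{y:\He_\ell(\,\cdot-y)\in\Omega_j\}$.
\end{corollary}

Since $\alpha$ does not appear in \eqref{eq:main}, one might expect the exponent $\ell/2$ for every continuous symmetric law, as in Proposition \ref{prop:SA}. This is false.

\begin{theorem}\label{thm:counter}
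For each $\ell\geq2$ there are a symmetric law $\mu$ with a density, and constants $c>0$ and $\vartheta<\ell/2$, such that $\P(\tau_{\ell,\ell}>N)\geq cN^{-\vartheta}$ for all $N\geq\ell$. The law can be chosen with $\P(|X_1|>t)\asymp t^{-\alpha}$ for some $\alpha\in(0,2)$.
\end{theorem}

\subsection{Polynomials in several variables}

When the stable limit is symmetric, the exponent depends only on the degree. Real-rootedness plays no role.

\begin{theorem}\label{thm:several}
Let $\xi_1,\xi_2,\dots$ be iid in $\R^d$. Suppose that $(\xi_1+\dots+\xi_n)/a_n$ converges in distribution to a symmetric stable law which is not supported on a hyperplane. Let $A$ be any real polynomial on $\R^d$ of degree $\ell\geq1$ with $A(0)>0$. Then, for a slowly varying function $L$,
\[
\P\Big(\Big[\prod_{i=1}^n(1-D_{\xi_i})A\Big](0)>0\ \text{ for all }n\leq N\Big)\asymp N^{-\ell/2}L(N).
\]
\end{theorem}

\begin{example}
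Let $\mu$ be of type $(\alpha,\rho)$.
\begin{enumerate}
\item The roots of $\partial_{2|n}p_n$ are the sample mean plus and minus its standard error. So Student's statistic $t_n$ exceeds $1$ for all $2\leq n\leq N$ with probability $N^{-2(1-\rho)}L(N)$. If $\rho=1/2$, the event that $|t_n|<1$ for all these $n$ has exponent $1$.
\item A centered Pareto law of index $\alpha\in(1,2)$ has $\rho=1-1/\alpha$. The $\ell$ roots stay positive with exponent $\ell/\alpha$, and stay negative with exponent $\ell-\ell/\alpha$.
\item Let $\rho=1/2$, and let $g$ be a polynomial on $\R^d$ of degree $\ell\geq1$ which is affine in each variable. Start a walk at a point where $g>0$, and at step $n$ add $X_n$ to an independent uniformly chosen coordinate. For $v$ on a coordinate axis, $1+D_v$ acts on translates of $g$ as translation by $v$. So $g$ stays positive along the walk for $N$ steps with probability $N^{-\ell/2+o(1)}$. This applies to the determinant and to the permanent of an $\ell\times\ell$ matrix.
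\end{enumerate}
\end{example}

\subsection{A conservation law for stable roots}

The parameter $\rho$ also describes the derivatives exactly at every finite time. For $\rho\in(0,1)$ with $\alpha\max(\rho,1-\rho)\leq1$, let $\mu_{\alpha,\rho}$ be the law with characteristic function $\exp(-t^\alpha e^{-\ii\pi\alpha(\rho-1/2)})$ for $t\geq0$. Up to scale, these are the laws of $Y$ in Definition \ref{def:attr}; see \cite{Zo}.

\begin{theorem}\label{thm:mellin}
Fix $\alpha$ and $1\leq\ell\leq N$. For $\mu=\mu_{\alpha,\rho}$ and $y\in\R$, let $M_\rho(y)=\E\sum_{\lambda>0}\lambda^{\ii y}$, where $\lambda$ runs over the positive roots of $\partial_{\ell|N}p_N$. Then
\begin{equation}\label{eq:mellin}
M_\rho(y)=\frac{\sinh(\pi\rho y)}{\sinh(\pi y/2)}\,M_{1/2}(y),\qquad y\neq0.
\end{equation}
In particular, the expected number of positive roots of $\partial_{\ell|N}p_N$ is exactly $\rho\ell$.
\end{theorem}

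\begin{remark}
The Mellin transforms of classical stable laws \cite{Zo} and of free stable laws \cite{HK} depend on $\rho$ through the same factor as in \eqref{eq:mellin}. Repeated differentiation was proposed in \cite{ACF} as a link between the two sides of the Bercovici--Pata bijection \cite{BP}. Theorem \ref{thm:mellin} shows that this common feature holds for all finite $\ell$ and $N$.
\end{remark}

\section{Proof of the exponent}\label{sec:exp}

In this section $\xi,\xi_1,\xi_2,\dots$ are iid in $\R^d$ and $(\xi_1+\dots+\xi_n)/a_n\Rightarrow Y_1$. Here $(Y_t)$ is a strictly $\alpha$-stable L\'evy process with L\'evy measure $\nu$, and $Y_1$ is not supported on an affine hyperplane. The sequence $a_n$ is then regularly varying of index $1/\alpha$. We also assume that
\begin{equation}\label{eq:twosided}
\P(w\cdot\xi>0)>0\quad\text{for all }w\neq0 .
\end{equation}
Fix $\rho\in(0,1)$ such that $\Lambda=\{w:\P(w\cdot Y_1>0)=\rho\}$ is non-empty. Put
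\[
\beta=\alpha(1-\rho),\qquad\theta=\ell(1-\rho),
\]
and fix $s\in(\beta,\alpha)$.

\begin{definition}\label{def:adm}
A closed set $\cC\subset\mathrm P_\ell(\R^d)$, invariant under $A\mapsto cA(a\,\cdot)$ for all $a,c>0$, is \emph{admissible} if every $A\in\cC$ satisfies:
\begin{enumerate}
\item $A(0)\geq0$ and $-\nabla A(0)\in\Lambda\cup\{0\}$;
\item if $v\in\supp\xi$ and $[(1-D_v)A](0)>0$, then $(1-D_v)A\in\cC$.
\end{enumerate}
\end{definition}

By dilation, (2) also holds for positive multiples of $v$. We use two continuous functions on $\cC$, both homogeneous of degree $s$:
\[
W(A)=\|A\|^s,\qquad H(A)=\|A^\tp\|^{s-\beta}A(0)^\beta\leq W(A).
\]

\begin{theorem}\label{thm:general}
Let $\ell\geq1$ and let $\cC$ be admissible. Let $A_{n_0}$ be a random element of $\cC$, independent of $(\xi_n)_{n>n_0}$. Assume that $A_{n_0}^\tp$ is deterministic and non-zero, that $A_{n_0}(0)>0$, and that $\E W(A_{n_0})<\infty$. Put $A_n=(1-D_{\xi_n})A_{n-1}$ for $n>n_0$, let $\tau=\inf\{n\geq n_0:A_n(0)\leq0\}$, and define
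\[
\sigma_N=\P(\cD_{1/a_N}A_N\in\cdot\,,\ \tau>N),\qquad H_N=\sigma_N(H),\qquad W_N=\sigma_N(W).
\]
Then $H_N$ is regularly varying of index $-\theta$, and $H_N\asymp W_N\asymp\P(\tau>N)$.
\end{theorem}

Theorem \ref{thm:several} is the case $\rho=1/2$, $\Lambda=\R^d\setminus\{0\}$ and $\cC=\{A:A(0)\geq0\}$. Condition \eqref{eq:twosided} holds there because $\P(w\cdot Y_1>0)=1/2$.

\subsection{The limiting process}

The operators $D_v$ on $\mathrm P_\ell(\R^d)$ commute, and any product of $\ell+1$ of them vanishes. Define
\[
\cE^{(N)}_t=\prod_{i\leq Nt}(1-D_{\xi_i/a_N}),\qquad
\cE_t=\exp\Big(-D_{Y_t}-\frac t2\,\mathcal G-\sum_{k=2}^\ell\frac1k\sum_{u\leq t}D_{\Delta Y_u}^k\Big),
\]
where $\mathcal G=\E D_{Y_1}^2$ if $\alpha=2$ and $\mathcal G=0$ otherwise. The process $\cE$ is the stochastic exponential of $-D_Y$, that is,
\begin{equation}\label{eq:sde}
\cE_tA=A-\int_0^t\nabla(\cE_{u-}A)\cdot\dd Y_u .
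\end{equation}
For $d=1$, the polynomial $\cE_1x^\ell$ is the random Appell polynomial of \cite{ACF}, and the convergence in the next lemma goes back to \cite{Av}.

\begin{lemma}\label{lem:fclt}
For every $t>0$, $\cE^{(N)}\Rightarrow\cE$ in the Skorokhod topology on $[0,t]$. For every $0<r<\alpha$, we have $\sup_N\E\sup_{u\leq t}\|\cE_u^{(N)}\|^r<\infty$ and $\E\sup_{u\leq t}\|\cE_u\|^r<\infty$.
\end{lemma}

\begin{proof}
Let $\chi=(\xi/a_N)\mathbf 1\{|\xi|\leq a_N\}$. By the convergence criterion for null arrays \cite[Corollary 15.16]{K02}, the quantities
\begin{equation}\label{eq:array}
N\P(|\xi|>a_N),\qquad N|\E\chi|,\qquad N\E|\chi|^2
\end{equation}
are bounded. The rescaled walks converge to $Y$ as processes. After the large jumps are truncated, their drifts have bounded variation and their martingale parts have bounded variance, uniformly in $N$. For such integrators, joint convergence of an adapted integrand and the integrator implies joint convergence with the stochastic integral \cite[Theorem 2.2]{KP}. The entries of $\cE^{(N)}$ and $\cE$ are the same linear combinations of iterated integrals of order at most $\ell$. Applying that theorem $\ell$ times proves the convergence.

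For the moments, split $\cE^{(N)}_u$ into the factors with $|\xi_i|\leq a_N$ and the others. The logarithm of the first product is a sum of bounded iid terms, whose mean and second moment are $O(1/N)$ by \eqref{eq:array}. By the inequalities of Doob and Rosenthal, its maximum has bounded moments of all orders. So does the product itself, since the exponential is a polynomial here.

The second product has norm at most $\prod_{i\leq Nt}(1+C|\xi_i/a_N|\mathbf 1\{|\xi_i|>a_N\})$. For $r<r'<\alpha$, Potter's bound and \eqref{eq:array} give
\[
N\,\E\big[|\xi/a_N|^{r'};|\xi|>a_N\big]\leq C\sum_{k\geq0}2^{-k}\big(a_{2^{k+1}N}/a_N\big)^{r'}\leq C'.
\]
So this product has $r'$-th moment at most $(1+C''/N)^{Nt}$. H\"older's inequality and Fatou's lemma finish the proof.
\end{proof}

\begin{lemma}\label{lem:atoms}
If $B\neq0$ and $t>0$, then $\cE_tB(0)\neq0$ almost surely.
\end{lemma}

\begin{proof}
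If $\alpha=2$, then $\cE_tB(0)=(e^{-t\mathcal G/2}B)(-Y_t)$ is a non-zero polynomial of a non-degenerate Gaussian vector.

Let $\alpha<2$ and use induction on $\deg B$. Constants are trivial. If $B$ is not constant, then $\{v:D_vB=0\}$ is a proper subspace. So almost surely $Y$ has a jump $v$ before time $t$ with $D_vB\neq0$. Adding a jump $v$ to $Y$ multiplies $\cE_t$ by $1-D_v$. By the Mecke formula, the expected number of such jumps on the event $\{\cE_tB(0)=0\}$ is
\[
t\int_{\{v:\,D_vB\neq0\}}\P\big(\cE_tB(0)=\cE_tD_vB(0)\big)\,\nu(\dd v).
\]
Write $v=r\omega$ with $|\omega|=1$. By induction $\cE_tD_\omega B(0)\neq0$ almost surely, so the equality holds for at most one $r$. The radial part of $\nu$ is $r^{-1-\alpha}\dd r$, so the integral vanishes.
\end{proof}

For $A\in\cC$ consider the events
\[
U_t=\Big\{\inf_{u\leq t}\cE_uA(0)>0\Big\},\qquad V_t=\{\cE_uA\in\cC\text{ for all }u\leq t\}.
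\]
The first corresponds to an open set of paths in the Skorokhod space, and the second to a closed set.

\begin{lemma}\label{lem:harm}
For $A\in\cC\setminus\{0\}$ and $t>0$, the events $U_t$ and $V_t$ agree almost surely, and
\begin{equation}\label{eq:harm}
\E\big[(\cE_tA(0))^\beta;U_t\big]=A(0)^\beta .
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $A$ is not constant. By Definition \ref{def:adm}(2), the path $\cE^{(N)}A$ never lies in the open set corresponding to $U_t\setminus V_t$. The portmanteau theorem gives $U_t\subset V_t$ almost surely, for each $t$.

Let $\zeta=t\wedge\inf\{u:\cE_uA\notin\cC\}$. Put $w_u=-\nabla(\cE_{u-}A)(0)$ for $u\leq\zeta$, and let $w_u$ be a fixed element of $\Lambda$ for $u>\zeta$. This process is predictable and takes values in $\Lambda\cup\{0\}$.

Strictly $\alpha$-stable laws with the same positivity parameter differ only by scale. Hence, for $w\in\Lambda\cup\{0\}$,
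\[
\E e^{\ii\lambda w\cdot Y_1}=e^{-\gamma(w)\psi(\lambda)},
\]
where $e^{-\psi}$ is the characteristic function of $\mu_{\alpha,\rho}$, and $\gamma$ is continuous and positive on $\Lambda$. Let $\Gamma_u=\int_0^u\gamma(w_r)\,\dd r$. This clock is continuous and unbounded. It is strictly increasing, by Fubini's theorem and Lemma \ref{lem:atoms} applied to a non-zero partial derivative of $A$.

The process $\exp(\ii\lambda\int_0^uw\cdot\dd Y+\Gamma_u\psi(\lambda))$ is a local martingale, and it is bounded while $\Gamma_u$ is bounded. Optional stopping at the inverse of $\Gamma$ shows that $\int_0^uw\cdot\dd Y=Z_{\Gamma_u}$, where $Z$ is a L\'evy process with exponent $\psi$ in the time-changed filtration. This is the argument of \cite{RW,K92}. With $x=A(0)$, equation \eqref{eq:sde} gives
\[
\cE_uA(0)=x+Z_{\Gamma_u},\qquad u\leq\zeta .
\]

Let $\eta(x)=\inf\{r:x+Z_r<0\}$. It is non-decreasing in $x$. For $x>0$ it has the law of $x^\alpha\eta(1)$, and $\eta(1)<\infty$ since $\rho<1$. So almost surely $\eta(0)=0$, and $\eta(x-)=\eta(x)$ for fixed $x>0$. In particular, $x+Z$ has a positive infimum on $[0,r]$ for every $r<\eta(x)$.

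On $V_t$ we have $\zeta=t$ and $\Gamma_t\leq\eta(x)$. Equality forces $\cE_tA(0)=0$, which has probability zero by Lemma \ref{lem:atoms}. Conversely, suppose that $u\leq t$ and $\Gamma_u<\eta(x)$. If $\zeta<u$, then by right-continuity $U_q$ holds for some rational $q>\zeta$. Then $V_q$ holds, which contradicts the definition of $\zeta$. So $u\leq\zeta$, and $U_u$ holds. We conclude that $U_t=V_t=\{\Gamma_t<\eta(x)\}$ almost surely.

Finally, $(x+Z_r)^\beta\mathbf 1\{r<\eta(x)\}$ is a martingale, because $x^{\alpha(1-\rho)}$ is invariant for the stable process killed on leaving the positive half-line \cite{Si,CC}. Up to the stopping time $\Gamma_t$ it is bounded by $\sup_{u\leq t}|\cE_uA(0)|^\beta$, which is integrable. Optional stopping gives \eqref{eq:harm}.
\end{proof}

\subsection{Induction on the degree}

For $T\geq1$ and integers $M\geq N$, define kernels on $\cC$ by
\begin{align*}
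K_TF(A)&=\E\big[F(\cD_{T^{-1/\alpha}}\cE_{T-1}A);\,U_{T-1}\big],\\
K_{N,M}F(A)&=\E\Big[F\big(\cD_{a_N/a_M}\cE^{(N)}_{M/N-1}A\big);\ \min_{u\leq M/N-1}\cE_u^{(N)}A(0)>0\Big].
\end{align*}
The Markov property gives $\sigma_M=\sigma_NK_{N,M}$. The Markov property, scaling and \eqref{eq:harm} give
\begin{equation}\label{eq:eigen}
K_SK_T=K_{ST},\qquad K_TH=T^{-\theta}H .
\end{equation}

\begin{lemma}\label{lem:kernel}
Let $F$ be continuous on $\cC$ with $|F|\leq C(1+W)$. Then $K_TF(A)$ is continuous in $(T,A)\in(1,\infty)\times(\cC\setminus\{0\})$. As $N\to\infty$, $K_{N,M}F(A)-K_{M/N}F(A)\to0$, uniformly for $(M/N,A)$ in compact subsets of this set.
\end{lemma}

\begin{proof}
It suffices to show that $K_{N,M}F(A^{(N)})\to K_TF(A)$ whenever $M/N\to T>1$ and $A^{(N)}\to A\neq0$ in $\cC$. The paths converge by Lemma \ref{lem:fclt}, as $\cE$ has no fixed jumps. The discrete survival event is the open set of paths which defines $U_{T-1}$. Every surviving discrete path lies in the closed set which defines $V_{T-1}$. By Lemma \ref{lem:harm} these two sets agree almost surely for the limit. The portmanteau theorem gives the claim for bounded $F$. Lemma \ref{lem:fclt} with $r\in(s,\alpha)$ gives the uniform integrability needed in general.
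\end{proof}

The next estimate is the key step. It says that $W$ decays faster than $T^{-\theta}$ wherever $H/W$ is small.

\begin{proposition}\label{prop:lyap}
Let $\cC\subset\mathrm P_\ell(\R^d)$ be admissible.
\begin{enumerate}
\item There is $C$ such that $K_TW\leq CT^{-\theta}W$ on $\cC$ for all $T\geq1$.
\item If $\ell\geq1$, there are an integer $T\geq2$ and $C_0>0$ such that $T^\theta K_TW\leq\frac14W+C_0H$ on $\cC$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $\ell=0$, statement (1) is trivial. Let $\ell\geq1$ and assume (1) in degree $\ell-1$.

The set $\cC\cap\mathrm P_{\ell-1}(\R^d)$ is admissible. On it, the dilation $\cD_a$ of degree $\ell$ is $a$ times the dilation of degree $\ell-1$. So if $A^\tp=0$, then
\[
T^\theta K_TW(A)\leq C\,T^{\theta}\,T^{-s/\alpha}\,T^{-(\ell-1)(1-\rho)}W(A)=C\,T^{-(s-\beta)/\alpha}W(A).
\]
Since $s>\beta$, we can fix an integer $T\geq2$ for which this is at most $W(A)/8$. If $A(0)=0$, then $K_TW(A)=0$. Therefore $H$ does not vanish on
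\[
\{A\in\cC:\ \|A\|=1,\ T^\theta K_TW(A)\geq1/4\}.
\]
This set is compact by Lemma \ref{lem:kernel}, so $T^\theta K_TW/H$ is bounded on it. Homogeneity gives (2).

Iterating (2) with \eqref{eq:eigen} gives $T^{k\theta}K_{T^k}W\leq W+\frac43C_0H\leq(1+\frac43C_0)W$ for all $k$. By Lemma \ref{lem:fclt}, $K_SW\leq CW$ for $1\leq S\leq T$. This proves (1) in degree $\ell$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
\emph{Step 1: a dichotomy.} Consider any sequence of finite measures $\sigma_N$ on $\{B\in\cC:B^\tp=A_{n_0}^\tp\}$, defined from some index on, with $\sigma_M=\sigma_NK_{N,M}$ and $W_N<\infty$. Call it \emph{regular} if $H_N$ is regularly varying of index $-\theta$ and $H_N\asymp W_N\asymp\sigma_N(1)$. On this set $W$ is bounded below and $H\leq CW^{\beta/s}$. So
\begin{equation}\label{eq:holder}
\sigma_N(1)\leq CW_N,\qquad H_N\leq CW_N^{\beta/s}\sigma_N(1)^{1-\beta/s}.
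\end{equation}
Apply Lemma \ref{lem:kernel} on the unit sphere of $\cC$ and use homogeneity. For $M/N$ in a compact subset of $(1,\infty)$ we get
\begin{equation}\label{eq:step}
H_M=(M/N)^{-\theta}H_N+o(W_N),\qquad W_M=O(W_N).
\end{equation}
Take $T$ and $C_0$ from Proposition \ref{prop:lyap}, and let $0<\delta\leq1/(6C_0)$. In the same way we find $N(\delta)$, independent of the sequence, such that for $N\geq N(\delta)$,
\begin{equation}\label{eq:two}
T^\theta W_{TN}\leq\tfrac13W_N+C_0H_N,\qquad T^\theta H_{TN}\geq H_N-\tfrac\delta2W_N .
\end{equation}

Suppose that
\begin{equation}\label{eq:seed}
H_N\geq\delta W_N>0\quad\text{for some }N\geq N(\delta).
\end{equation}
Then \eqref{eq:two} gives $T^\theta H_{TN}\geq H_N/2\geq\delta T^\theta W_{TN}$. So the inequality in \eqref{eq:seed} holds at all the indices $T^kN$. Now use \eqref{eq:step} from the index $T^kN$, with ratios in $[T,T^2]$. It gives $W_M=O(H_M)$ for all large $M$. Then \eqref{eq:step} shows that $H_M$ is regularly varying, and \eqref{eq:holder} shows that the sequence is regular.

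If \eqref{eq:seed} fails, then \eqref{eq:two} gives $W_{TN}\leq\frac12T^{-\theta}W_N$ for all large $N$. To prove the theorem, it is therefore enough to show that
\begin{equation}\label{eq:lower}
W_N\geq N^{-\theta+o(1)} .
\end{equation}

\emph{Step 2: the case $\alpha=2$.} Here $\rho=1/2$, $\beta=1$ and $\E\xi=0$. So $A_n(0)$ is a martingale. Since $A_\tau(0)\leq0$, we have $\E[A_N(0);\tau>N]\geq\E A_{n_0}(0)>0$. Thus $W_N\geq H_N\geq ca_N^{-\ell}$, which is \eqref{eq:lower}.

\emph{Step 3: the case $\alpha<2$.} By \eqref{eq:twosided}, the origin is interior to the convex hull of a finite subset of $\supp\xi$. This subset carries a centered law with non-degenerate covariance. The set $\cC$ is admissible for that law, with parameter $1/2$.

Apply the case $\alpha=2$ to this auxiliary walk, started from a polynomial in the support of $A_{n_0}$ which is positive at $0$. The integrals of its functions $H$ and $W$ are comparable. So at each large time $n$ some surviving path ends at a point where $H/W$ is bounded below. Thus there is $c>0$ such that, for all large $n$, some sequence of steps in $\supp\xi$ survives up to time $n$ and ends with
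\[
B(0)>c,\qquad\|B\|<1/c,\qquad\text{where }B=\cD_{1/\sqrt n}A_n .
\]
These are open conditions on the starting point and the steps. So they define an event $G_n\subset\{\tau>n\}$ of positive probability for the original walk.

Choose $N=N_n$ with $a_N/\sqrt n\to1$. On $G_n$ we have $H\geq\delta W$ at $\cD_{1/a_N}A_n$, for a constant $\delta\in(0,1/(6C_0)]$ independent of large $n$. Fix $n$ so large that $N\geq N(\delta)$. Put
\[
\sigma'_N=\P(\cD_{1/a_N}A_n\in\cdot\,,\ G_n),\qquad\sigma'_M=\sigma'_NK_{N,M}.
\]
This sequence satisfies \eqref{eq:seed}, so it is regular. Hence $\P(\tau>n+M-N)\geq\sigma'_M(1)=M^{-\theta+o(1)}$ as $M\to\infty$. By \eqref{eq:holder}, this implies \eqref{eq:lower}.
\end{proof}

\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:gauss}}

Take $d=1$ and $\xi_i=X_i$. Condition \eqref{eq:twosided} holds because $0<\rho<1$.

If $\rho=1/2$, let $\cC=\{A:A(0)\geq0\}$. Otherwise $j=\ell$, and we let $\cC$ consist of those $A\in\mathrm P_\ell(\R)$ for which $A(-x)$ has non-negative coefficients and is constant or real-rooted. This set is closed, and $-A'(0)\geq0$ on it. It is preserved by $1-uD$ for $u\geq0$. If $u<0$ and $(A-uA')(0)>0$, then $A(0)>0$. So all roots of $A$ are positive, and by Lemma \ref{lem:signs} so are those of $A-uA'$. Thus $\cC$ is admissible in both cases.

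Let $A_n$ be as in \eqref{eq:walk}, and identify $B\in\Omega_j$ with $(-1)^jB\in\cC$. Then $H(B)=|B(0)|^\beta$. We apply Theorem \ref{thm:general} with $n_0=\ell$, conditionally on the event $\{A_\ell\in\Omega_j\}$. This event says that $j$ of $X_1,\dots,X_\ell$ are positive and the others negative, so it has positive probability. By Lemma \ref{lem:signs}, $\tau=\tau_{\ell,j}$. We obtain \eqref{eq:main} up to constant factors. It remains to prove that $\sigma_N/H_N$ converges.

The discrete walk stays in $\Omega_j$ while it survives. By Lemma \ref{lem:kernel} and \eqref{eq:eigen}, the formula
\[
Q_T(A,\dd B)=T^\theta\,\frac{H(B)}{H(A)}\,K_T(A,\dd B)
\]
therefore defines Markov kernels on $\Omega_j$, with $Q_SQ_T=Q_{ST}$. If $\alpha<2$, let $\Omega=\Omega_j$. If $\alpha=2$, rescale $a_n$ so that $Y_1$ is standard, and let $\Omega=\{\He_\ell(\,\cdot-y):y\in I_j\}$.

\begin{lemma}\label{lem:doeblin}
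For every compact $\cK\subset\Omega$ there is $\eps>0$ such that, for all large $T$ and all $A,\tilde A\in\cK$, we have $\tv(Q_T(A,\cdot),Q_T(\tilde A,\cdot))\leq1-\eps$.
\end{lemma}

\begin{proof}
The distance is non-increasing in $T$. By compactness, it suffices to find one $T$ that works on a neighborhood of a given pair $(A,\tilde A)$.

If $\alpha=2$, then
\begin{equation}\label{eq:OU}
\cD_{T^{-1/2}}\cE_{T-1}\He_\ell(\,\cdot-y)=\He_\ell\big(\,\cdot-(y+Y_{T-1})/\sqrt T\big).
\end{equation}
So $K_T$ is the kernel at time $\log T$ of an Ornstein--Uhlenbeck process killed on leaving $I_j$. For $T>1$ it has a continuous positive density, and the claim follows.

Let $\alpha<2$. In the coordinates \eqref{eq:cum} we have $\mathbf c(\cE_tB)=\mathbf c(B)+\Pi_t$, where
\[
\Pi_t=\Big(Y_t,\sum_{u\leq t}(\Delta Y_u)^2,\dots,\sum_{u\leq t}(\Delta Y_u)^\ell\Big).
\]
The vector $\Pi_1$ has a density. Indeed, with probability tending to one as $\eps\to0$, there are at least $\ell$ jumps of modulus greater than $\eps$. Given everything else, the first $\ell$ of them have a joint density. The map to their power sums has a Vandermonde Jacobian, which is non-zero almost everywhere.

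By scaling and the continuity of translations in $L^1$, there is $t_1$ such that
\begin{equation}\label{eq:tv}
\tv(\mathbf c+\Pi_{t_1},\tilde{\mathbf c}+\Pi_{t_1})\leq\tfrac12\quad\text{whenever}\quad|\mathbf c-\tilde{\mathbf c}|\leq|\mathbf c(A)-\mathbf c(\tilde A)|+2 .
\end{equation}
If all roots of $B$ have modulus greater than $R$, then $|B^{(k)}(0)/B(0)|\leq(\ell/R)^k$. So we can fix $R$ such that, for all these $B$,
\begin{equation}\label{eq:stay}
\P\big(\cE_uB(0)/B(0)\geq\tfrac12\text{ for all }u\leq t_1\big)\geq0.9 .
\end{equation}

We claim that there are a constant coefficient operator $J=1+O(D)$, a time $t_0$ and $p>0$ with the following property. From any start in $\Omega$ near $A$, with probability at least $p$, the process survives up to $t_0$ and arrives at a polynomial $B$ whose roots have modulus greater than $R$ and for which $|\mathbf c(B)-\mathbf c(JA)|\leq1$. The same holds with $\tilde A$ in place of $A$.

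Suppose first that $Y$ has positive jumps. If $j<\ell$, it also has negative jumps, by symmetry. Take $J=(1-rD)^j(1+rD)^{\ell-j}$. As $r\to\infty$,
\[
\cD_{1/r}JA\to(1-D)^j(1+D)^{\ell-j}x^\ell\in\Omega_j .
\]
So for large $r$ both $JA$ and $J\tilde A$ lie in $\Omega_j$ and have roots of modulus greater than $R$.

The factors of $J$ can be ordered so that the path from $A$ to $JA$ stays in $\Omega_j$. While factors of both signs remain, apply one which moves the value at $0$ weakly away from zero. After that, all roots move in one direction between two elements of $\Omega_j$, so none reaches $0$. The order for $\tilde A$ may differ, but the product is the same. Now let $t_0$ be small. With positive probability, the jumps of modulus greater than $1$ before $t_0$ are close to the prescribed values $\pm r$, in the prescribed order, and the rest of $\cE$ stays close to the identity. This proves the claim in this case.

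If $Y$ has no positive jumps, then $\alpha>1$ and $j=\ell$. Take $J=e^{-rD}$ with $r>R$. Let $b_\eps=\int_{-\infty}^{-\eps}|x|\,\nu(\dd x)$, which tends to infinity as $\eps\to0$, and let $t_0=r/b_\eps$. With positive probability there is no jump below $-\eps$ before $t_0$. Given this, $Y_u-b_\eps u$ is a martingale. Its variance at $t_0$ equals the expected sum of squared jumps and tends to $0$ with $\eps$. So for small $\eps$, with positive probability, $\cE_u$ stays close to $e^{-b_\eps uD}$, which shifts the roots to the right. This proves the claim.

We have $\mathbf c(JA)-\mathbf c(J\tilde A)=\mathbf c(A)-\mathbf c(\tilde A)$. By the claim, \eqref{eq:tv} and \eqref{eq:stay}, the two killed laws at time $t_0+t_1$ have a common part of mass at least $0.3p^2$, carried by $\{|B(0)|\geq R^\ell/2\}$. The weight defining $Q_T$ is bounded below there. So $T=1+t_0+t_1$ works.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
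Let $m_N=\sigma_N/H_N$. By Theorem \ref{thm:general}, $m_N(1)$ and $m_N(W)$ are bounded. So these measures are tight, and $H$ is uniformly integrable for them. Any subsequence has a further subsequence along which $m_{\lfloor N/2^k\rfloor}$ converges weakly to a measure $m^{(k)}$ for every $k\geq0$. Lemma \ref{lem:kernel} and the regular variation of $H_N$ give
\[
m^{(k)}=2^\theta m^{(k+1)}K_2,\qquad m^{(k)}(H)=1 .
\]
In particular $m^{(k)}$ gives no mass to $\{B(0)=0\}$, so it is carried by $\Omega_j$.

The probability measures $\pi^{(k)}=Hm^{(k)}$ satisfy
\begin{equation}\label{eq:entrance}
\pi^{(k)}=\pi^{(k+1)}Q_2,\qquad k\geq0 .
\end{equation}
They are tight in $\Omega_j$, since $\pi^{(k)}(|B(0)|<\eps)\leq C\eps^\beta$ and $\pi^{(k)}(\|B\|>R)\leq CR^{\beta-s}$. If $\alpha=2$, then $Q_T$ sends $c_2$ to $1+(c_2-1)/T$, and sends $c_i$ to $T^{-i/2}c_i$ for $i\geq3$. Tightness and \eqref{eq:entrance} then force $c_2=1$ and $c_i=0$ for $i\geq3$. So in all cases the $\pi^{(k)}$ are carried by $\Omega$ and tight in $\Omega$.

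We show that \eqref{eq:entrance} has only one solution which is tight in $\Omega$. Let $(\tilde\pi^{(k)})$ be another, and put $d_k=\tv(\pi^{(k)},\tilde\pi^{(k)})$. This sequence is non-decreasing. Suppose that $d_0>0$. Choose a compact $\cK\subset\Omega$ whose complement has mass at most $d_0/2$ under all the measures. The positive and negative parts of $\pi^{(k)}-\tilde\pi^{(k)}$ then each give mass at least $d_0/2$ to $\cK$. By Lemma \ref{lem:doeblin}, there are $r$ and $\eps>0$ with $d_k\leq d_{k+r}-\eps d_0/2$ for all $k$. This contradicts $d_k\leq1$. So $d_0=0$, and shifting the index gives $d_k=0$ for all $k$.

Hence $m_N$ converges to $m=\pi^{(0)}/H$, which depends only on $\ell$, $j$ and $Y$. It follows that $\P(\tau>N)\sim m(1)H_N$ is regularly varying, and that the conditional law of $\cD_{1/a_N}A_N$ converges to $m/m(1)$. By \eqref{eq:walk} and \eqref{eq:coef}, the coefficients of $\cD_{N/a_N}\partial_{\ell|N}p_N$ differ from those of $\cD_{1/a_N}A_N$ by the factors $N^k/(N)_k\to1$.
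\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gauss}]
Take $a_N=\sqrt N$. The killed process in \eqref{eq:OU} is symmetric with respect to the Gaussian measure, and $H=|\He_\ell(y)|$. So the law proportional to $\He_\ell(y)^2e^{-y^2/2}\dd y$ on $I_j$ is invariant for $Q_2$. By uniqueness it equals $\pi^{(0)}$. Dividing by $H$ gives the law of $Z_j$.

Let $v_N=\E[|A_N(0)|;\tau>N]=N^{\ell/2}H_N$. By optional stopping, $v_N$ is non-decreasing and
\[
v_{2N}-v_N=\E[|A_\tau(0)|;N<\tau\leq2N].
\]
We have $|A_\tau(0)|\leq|X_\tau A'_{\tau-1}(0)|$. Use the Markov property at time $N$, then H\"older's inequality and Lemma \ref{lem:fclt} with $r=(2+\delta)/(1+\delta)$. This gives
\[
v_{2N}-v_N\leq CN^{\frac{\ell-1}2}W_N\,\E\Big[\max_{i\leq N}|X_i|\,\sup_{u\leq1}\|\cE^{(N)}_u\|\Big]\leq C'N^{\frac1{2+\delta}-\frac12}\,v_N,
\]
where the last expectation is over a fresh copy of the sequence. The factors $N^{1/(2+\delta)-1/2}$ are summable over dyadic $N$. So $v_N$ has a finite positive limit, and $\P(\tau>N)\sim m(1)v_NN^{-\ell/2}$ gives the result.
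\end{proof}

\section{Proof of Theorem \ref{thm:counter}}

Let $X_n=R^{I_n}\eta_n$, where all the variables $I_n$ and $\eta_n$ are independent. The \emph{level} $I_n$ is geometric, with $\P(I_n\geq i)=q^i$ for $i\geq0$. The \emph{mark} $\eta_n$ is symmetric. Its modulus is uniform on $[1,1.1]$ with probability $1/3$, and uniform on $[3,3.3]$ with probability $2/3$. We will take $q$ close to $1$ and then $R$ large. This law is symmetric, has a density, and has tail of order $t^{-\alpha}$ with $\alpha=\log(1/q)/\log R$. The marks are chosen so that
\begin{equation}\label{eq:marks}
\P\big(|\eta_3|>|\eta_1|+|\eta_2|\big)=\tfrac2{27},\qquad
\P\big(|\eta_3|^{-1}>|\eta_1|^{-1}+|\eta_2|^{-1}\big)=\tfrac4{27}.
\end{equation}

Consider the subsequence of terms of level at least $i$. Let $\phi_i(k)$ be the position in this subsequence of the $k$-th term of level greater than $i$. Let $\eta_{i,1},\eta_{i,2},\dots$ be the marks of the terms of level exactly $i$, in order. By the memoryless property, the pairs $(\phi_i,(\eta_{i,p})_{p\geq1})$ are iid in $i$. Let $r_{i,p}$ be the number of terms of higher level which precede the $p$-th term of level $i$, and define
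\[
G_i=\big\{e_k(\eta_{i,1},\dots,\eta_{i,p})>0\text{ for all }p\geq1\text{ and }1\leq k\leq\min(p,\ell-r_{i,p})\big\}.
\]

\begin{lemma}\label{lem:level}
If $\ell\geq2$ and $q<1$ is close enough to $1$, then $\P(G_i)>q^{\ell/2}$.
\end{lemma}

\begin{proof}
Suppose that $n$ terms of level $i$ precede the $\ell$-th term of higher level. The numbers $k_p=\ell-r_{i,p}$ satisfy $\ell\geq k_1\geq\dots\geq k_n\geq1$, and each such pattern has probability $q^\ell(1-q)^n$. Thus $\P(G_i)=q^\ell\sum_nb_n(1-q)^n$, where $b_n$ is the sum of the conditional probabilities of $G_i$ over the patterns of length $n$.

Proposition \ref{prop:SA} gives $b_0=1$, $b_1=\ell/2$ and $b_2=\frac38\ell+\frac14\binom\ell2=\ell(\ell+2)/8$. For $n=3$ we also use \eqref{eq:marks}:
\[
\begin{array}{l|cccc}
\text{pattern}&k_2=1&k_2\geq2,\ k_3=1&k_3=2&k_3\geq3\\[2pt] \hline
\text{number}\rule{0pt}{12pt}&\ell&\binom\ell2&\binom\ell2&\binom\ell3\\[4pt]
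\text{probability}&\frac5{16}&\frac14-\frac18\cdot\frac2{27}&\frac18+\frac18\cdot\frac4{27}&\frac18
\end{array}
\]
So $b_3=\ell(\ell+2)(\ell+4)/48+\binom\ell2/108$. Comparing with the binomial series of $q^{-\ell/2}$ in $1-q$, we get
\[
\P(G_i)\geq q^\ell\Big(q^{-\ell/2}+\frac1{108}\binom\ell2(1-q)^3-O\big((1-q)^4\big)\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:counter}]
Fix $q$ as in Lemma \ref{lem:level}. Choose $q_1\in(q,1)$ and $0<\vartheta<\ell/2$ with $\P(G_i)>q_1^\vartheta$. Let $F_i$ be the event that all the quantities $e_k$ in $G_i$ are at least $\delta$, that $\phi_i(k)\leq Kk$ for all $k$, and that $\phi_i(k)\geq k/q_1$ for all $k\geq K$. Almost surely $G_i$ involves finitely many inequalities, and $\phi_i(k)/k\to1/q$. So we can fix $\delta\in(0,1)$ and an integer $K\geq\ell$ with $\P(F_i)\geq q_1^\vartheta$. None of these choices depends on $R$.

Let $F$ be the event that $F_0,\dots,F_{m-1}$ hold and that the first $K$ terms of level at least $m$ are positive. By independence, $\P(F)\geq2^{-K}q_1^{\vartheta m}$. On $F$, the $K$-th term of level at least $m$ has index
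\[
n^*=\phi_0\circ\dots\circ\phi_{m-1}(K)\geq q_1^{-m}.
\]
We show that, for $R$ large independently of $m$, the event $F$ implies $e_k(n)>0$ for $0\leq k\leq\ell\leq n\leq n^*$. Then $\tau_{\ell,\ell}>n^*$ by Lemma \ref{lem:signs}. The theorem follows on taking the least $m$ with $q_1^{-m}\geq N$.

Fix $n$ and use induction on $k$, starting from $e_0=1$. Let $i$ be the $k$-th largest of $I_1,\dots,I_n$. Suppose that $r$ of the first $n$ terms have level greater than $i$, and that $p$ have level $i$. Then $r<k\leq r+p$. Let $P$ be the product of the $r$ terms of higher level.

The upper bounds on $\phi_0,\dots,\phi_{m-1}$ show that at most $K^{u+2}$ of the first $n$ terms have level at least $i-u$, for every $u\geq0$. Take $R\geq2K$. The moduli of the terms of level $i$ then sum to $O(R^i)$, and those of lower level sum to $O(R^{i-1})$. The constants depend only on $K$ and $\ell$. Each of the $r$ higher terms has modulus at least $R^{i+1}$. Expanding the elementary symmetric polynomials gives
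\[
e_r(n)=P\big(1+O(1/R)\big),\qquad
e_k(n)=PR^{i(k-r)}\big(e_{k-r}(\eta_{i,1},\dots,\eta_{i,p})+O(1/R)\big).
\]
If $i<m$, then $e_{k-r}(\eta_{i,1},\dots,\eta_{i,p})\geq\delta$ by $F_i$, because $r\geq r_{i,p}$. If $i\geq m$, the same bound holds because all these marks are at least $1$. So for large $R$, $e_k(n)$ has the sign of $e_r(n)$, which is positive by induction.
\end{proof}

\section{Proof of Theorem \ref{thm:mellin}}

For $\alpha=2$ only $\rho=1/2$ occurs, and the theorem follows from symmetry. Let $\alpha<2$, fix $y\in\R$, and let $\mathbb H$ be the upper half-plane.

For $\mathbf x\in\overline{\mathbb H}^N$, let $\lambda_1,\dots,\lambda_\ell$ be the roots of $\partial_{\ell|N}\prod_{i}(x-x_i)$. By the Gauss--Lucas theorem they lie in $\overline{\mathbb H}$, and they lie in $\mathbb H$ when $\mathbf x\in\mathbb H^N$. They are non-zero when $e_\ell(\mathbf x)\neq0$. In that case put
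\[
F(\mathbf x)=\sum_{k=1}^\ell\lambda_k^{\ii y},\qquad\arg\lambda_k\in[0,\pi].
\]
This function is bounded and continuous. It is holomorphic on $\mathbb H^N$, and $F(e^b\mathbf x)=e^{\ii yb}F(\mathbf x)$ for real $b$. Fix real values of all variables but one, outside a null set. Then $F$ is a bounded holomorphic function of the remaining variable, as a bounded pointwise limit of such functions.

For $\zeta=b-\ii\pi(\rho-\frac12)$, let $f_\zeta$ be the density of $e^bX$, where $X$ has law $\mu_{\alpha,\rho}$. The parameter $\zeta$ ranges over a horizontal strip, and
\[
\int e^{\ii tx}f_\zeta(x)\,\dd x=\exp(-e^{\alpha\zeta}t^\alpha),\qquad t\geq0 .
\]
The map $\zeta\mapsto f_\zeta$ is continuous into $L^1$, by Fourier inversion and Scheff\'e's lemma. Hence
\[
\Phi(\zeta_1,\dots,\zeta_N)=\int_{\R^N}F(\mathbf x)\prod_{i=1}^Nf_{\zeta_i}(x_i)\,\dd\mathbf x
\]
is continuous.

Let $\varphi=\oint f_\zeta\,\dd\zeta$, where the contour is a triangle inside the strip. Then $\int e^{\ii tx}\varphi(x)\,\dd x=0$ for all $t\geq0$. So $\varphi$ belongs to the Hardy space $H^1(\mathbb H)$, and $\int g\varphi\,\dd x=0$ for every $g\in H^\infty(\mathbb H)$. By the theorems of Fubini and Morera, $\Phi$ is holomorphic in each variable. Being continuous, it is jointly holomorphic.

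On the diagonal, $\Phi(\zeta+b,\dots,\zeta+b)=e^{\ii yb}\Phi(\zeta,\dots,\zeta)$ for real $b$. Therefore $\Phi(\zeta,\dots,\zeta)=e^{\ii y\zeta}\Phi(0,\dots,0)$ throughout the strip.

Let $M^-_\rho(y)=\E\sum_{\lambda<0}|\lambda|^{\ii y}$. By symmetry, $M^-_{1/2}=M_{1/2}$. At $\zeta=-\ii\pi(\rho-\frac12)$ the last identity reads
\[
M_\rho(y)+e^{-\pi y}M^-_\rho(y)=2e^{\pi y(\rho-1)}\cosh(\pi y/2)\,M_{1/2}(y).
\]
Replacing $y$ by $-y$ and conjugating gives
\[
M_\rho(y)+e^{\pi y}M^-_\rho(y)=2e^{-\pi y(\rho-1)}\cosh(\pi y/2)\,M_{1/2}(y).
\]
Eliminating $M^-_\rho$ gives \eqref{eq:mellin}. Finally $M_{1/2}(0)=\ell/2$, so letting $y\to0$ gives $M_\rho(0)=\rho\ell$. \qed

\begin{thebibliography}{99}

\bibitem{ACF} O.~Arizmendi, A.~Campbell, and K.~Fujie. Critical points of random polynomials and finite free cumulants. arXiv:2506.08910, 2025.

\bibitem{AP} O.~Arizmendi and D.~Perales. Cumulants for finite free convolution. \emph{J. Combin. Theory Ser. A}, 155:244--266, 2018.

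\bibitem{AS} F.~Aurzada and T.~Simon. Persistence probabilities and exponents. In \emph{L\'evy Matters V}, Lecture Notes in Math. 2149. Springer, 2015.

\bibitem{Av} F.~Avram. Weak convergence of the variations, iterated integrals and Dol\'eans-Dade exponentials of sequences of semimartingales. \emph{Ann. Probab.}, 16:246--250, 1988.

\bibitem{BB} R.~Ba\~nuelos and K.~Bogdan. Symmetric stable processes in cones. \emph{Potential Anal.}, 21:263--288, 2004.

\bibitem{BP} H.~Bercovici and V.~Pata. Stable laws and domains of attraction in free probability theory. With an appendix by P.~Biane. \emph{Ann. of Math.}, 149:1023--1060, 1999.

\bibitem{Br} L.~Breiman. First exit times from a square root boundary. In \emph{Proc. Fifth Berkeley Sympos. Math. Statist. Probab.}, Vol.~II, Part~2, pages 9--16, 1967.

\bibitem{CC} M.~E. Caballero and L.~Chaumont. Conditioned stable L\'evy processes and the Lamperti representation. \emph{J. Appl. Probab.}, 43:967--983, 2006.

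\bibitem{CJ} A.~Campbell and J.~Jalowy. P\'olya--Schur problems and free probability. arXiv:2605.31356, 2026.

\bibitem{CV} N.~Champagnat and D.~Villemonais. General criteria for the study of quasi-stationarity. \emph{Electron. J. Probab.}, 28, 2023.

\bibitem{CDPW} W.~Cygan, D.~Denisov, Z.~Palmowski, and V.~Wachtel. Stable random walks in cones. arXiv:2409.18200, 2024.

\bibitem{DPSZ} A.~Dembo, B.~Poonen, Q.-M. Shao, and O.~Zeitouni. Random polynomials having few or no real zeros. \emph{J. Amer. Math. Soc.}, 15:857--892, 2002.

\bibitem{DW} D.~Denisov and V.~Wachtel. Random walks in cones. \emph{Ann. Probab.}, 43:992--1044, 2015.

\bibitem{GM} P.~Ghosal and S.~Mukherjee. Universality of persistence of random polynomials. arXiv:2410.20714, 2024.

\bibitem{GP} P.~Greenwood and E.~Perkins. A conditioned limit theorem for random walk and Brownian local time on square root boundaries. \emph{Ann. Probab.}, 11:227--261, 1983.

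\bibitem{HK} T.~Hasebe and A.~Kuznetsov. On free stable distributions. \emph{Electron. Commun. Probab.}, 19, 2014.

\bibitem{HS} J.~G. Hoskins and S.~Steinerberger. A semicircle law for derivatives of random polynomials. \emph{Int. Math. Res. Not.}, (13):9784--9809, 2022.

\bibitem{Ja} J.~Jalowy. Heat flow and repeated differentiation of polynomials with i.i.d.\ roots. arXiv:2609.24867, 2026.

\bibitem{K92} O.~Kallenberg. Some time change representations of stable integrals, via predictable transformations of local martingales. \emph{Stochastic Process. Appl.}, 40:199--223, 1992.

\bibitem{K02} O.~Kallenberg. \emph{Foundations of Modern Probability}. Springer, second edition, 2002.

\bibitem{KP} T.~G. Kurtz and P.~Protter. Weak limit theorems for stochastic integrals and stochastic differential equations. \emph{Ann. Probab.}, 19:1035--1070, 1991.

\bibitem{MSS} A.~W. Marcus, D.~A. Spielman, and N.~Srivastava. Finite free convolutions of polynomials. \emph{Probab. Theory Related Fields}, 182:807--848, 2022.

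\bibitem{OR} S.~O'Rourke. Repeated differentiation of random polynomials with i.i.d.\ rotationally invariant roots. arXiv:2609.23909, 2026.

\bibitem{Ro} B.~A. Rogozin. The distribution of the first ladder moment and height and fluctuation of a random walk. \emph{Theory Probab. Appl.}, 16:575--595, 1971.

\bibitem{RW} J.~Rosi\'nski and W.~A. Woyczy\'nski. On It\^o stochastic integration with respect to $p$-stable motion: inner clock, integrability of sample paths, double and multiple integrals. \emph{Ann. Probab.}, 14:271--286, 1986.

\bibitem{Si} M.~L. Silverstein. Classification of coharmonic and coinvariant functions for a L\'evy process. \emph{Ann. Probab.}, 8:539--575, 1980.

\bibitem{SA} E.~Sparre Andersen. On the fluctuations of sums of random variables II. \emph{Math. Scand.}, 2:195--223, 1954.

\bibitem{Zo} V.~M. Zolotarev. \emph{One-dimensional Stable Distributions}. American Mathematical Society, 1986.

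\end{thebibliography}

\end{document}
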